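\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tabularx,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\bases}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\np}{\ensuremath{\mathsf{NP}}}
\newcommand{\parp}{\ensuremath{\oplus\mathsf{P}}}
\newcommand{\wone}{\ensuremath{\mathsf{W}[1]}}
\newcommand{\rp}[1]{\textup{RP(\textsc{#1})}}
\newcommand{\bil}[1]{\textup{B(\textsc{#1})}}
\newcommand{\problembox}[3]{\par\medskip\noindent\textsc{#1}\par\nopagebreak\smallskip\noindent
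\begin{tabularx}{\linewidth}{|@{\hspace{5pt}}l@{\hspace{5pt}}X}
\textbf{Given:} & #2\\[1ex]
\textbf{Goal:} & #3
\end{tabularx}\par\medskip}

\title{Response problems over binary matroids:\\ one mandatory or one forbidden item}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A complete response problem asks whether the leader of a partitioned-items bilevel problem can make the follower select a prescribed set of mandatory items and none of his other items, which are forbidden. We study this question when the feasible solutions are the bases of a binary matroid given by a matrix. For one mandatory item and $k$ forbidden items, or vice versa, we give a randomized algorithm with running time $2^k n^{O(1)}$. The same bound holds for optimizing the leader's objective if her weights are polynomially bounded integers. For that task, the base~$2$ is optimal under the Set Cover Conjecture, even for spanning trees. The algorithm needs no structure theory and rests on a determinant identity in characteristic two. It also finds a circuit through $k$ prescribed elements of a binary matroid in randomized time $2^k n^{O(1)}$; fixed-parameter tractability of this problem was known for regular matroids. On the negative side, one mandatory and one forbidden item already give an \np-complete problem if the matrix is rational, or if it is binary and the follower also owns arbitrarily many neutral items. Finally, for every fixed pattern of conflicts between the follower's preferences and the prescribed response, we determine the complexity of counting the leader's solutions modulo two.
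\end{abstract}

\section{Introduction}
\label{sec:intro}

A bilevel problem models a decision that is completed by someone with different interests. The leader commits to an action, and the follower then optimizes his own objective. In a partitioned-items problem, each of the two owns some items of a combinatorial optimization problem, and the items they select must form a feasible solution together. Such problems are hard for assignments~\cite{GK09}, spanning trees~\cite{BHH22}, and paths~\cite{HW25}.

Buchheim, Duer, Ley, Merkert, and Muluk~\cite{BDLMM26} study the more basic \emph{response problem}: can the leader induce a reaction that contains all \emph{mandatory} and no \emph{forbidden} items of the follower? The problem is \emph{complete} if he has no further, \emph{neutral}, items. For matchings, they prove hardness with one mandatory or one forbidden edge, and fixed-parameter tractability in the number of follower's edges. They note that their algorithms can also optimize the leader's objective, and they propose to examine other underlying problems. The precedent they point to is the spanning tree problem. There, Buchheim, Henke, and Hommelsheim~\cite{BHH22} showed that the complete response problem is \np-hard with one mandatory edge, and fixed-parameter tractable in the number of follower's edges.

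The two tractability results have very different foundations. For matchings, it suffices to enumerate the vertices that the leader blocks. For spanning trees, she has to find disjoint connected subgraphs containing prescribed vertices, which is possible by the graph minor theory of Robertson and Seymour~\cite{RS95}. Optimizing her objective includes the shortest disjoint paths problem~\cite{BHH22}. That problem is \wone-hard in the number of paths~\cite{Loc21}, and Zhao and Xiao~\cite{ZX26} only recently solved it in polynomial time for each fixed number of paths. Since the follower's greedy behavior is the same in every matroid, it is natural to ask what remains tractable beyond graphs, and at what price.

For binary matroids, a single mandatory item already captures a classical question: is there a circuit through $k$ given elements? Seymour~\cite{Sey86} analyzed the case $k=3$. Following work of Gaven\v{c}iak, Kr\'al', and Oum~\cite{GKO12}, Fomin, Golovach, Lokshtanov, and Saurabh~\cite{FGLS19} proved fixed-parameter tractability for regular matroids, using the decomposition theorem for that class. For binary matroids, we know of no published polynomial-time algorithm even for $k=4$. Geelen, Gerards, and Whittle~\cite{GGW13} have announced polynomial-time minor testing over finite fields as part of their matroid minors project. To our knowledge, its proof has not appeared in full, and no single-exponential dependence on the parameter has been claimed.

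We solve the complete response problem over binary matroids in randomized time $2^k n^{O(1)}$ when there is one mandatory item and there are $k$ forbidden ones, or vice versa (Theorem~\ref{thm:main}). More generally, call a mandatory and a forbidden item \emph{in conflict} if the follower strictly prefers the forbidden one. The bound holds whenever there are $k$ conflicts and all of them share an item. With polynomially bounded integer weights for the leader, we can also find her best action. The method further finds a circuit through $k$ given elements, or a circuit of length at least~$k$, in any binary matroid in randomized time $2^k n^{O(1)}$ (Corollary~\ref{cor:circuit}). Some consequences appear to be new even for graphs, such as a $2^k n^{O(1)}$ bound for finding two disjoint connected subgraphs with $k$ prescribed vertices in total.

We then examine the assumptions. With one mandatory and one forbidden item, the problem is \np-complete over rational matrices, and also over binary matrices if arbitrarily many neutral items are allowed. For optimization, the base $2$ cannot be lowered under the Set Cover Conjecture. Our algorithm works by counting modulo two, and the condition on conflicts is exactly the boundary for this task: every other fixed conflict pattern makes it \parp-complete (Theorem~\ref{thm:parity}). We do not settle the decision problem for those other patterns.

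The closest earlier algorithms are those of Bj\"orklund, Husfeldt, and Taslaman~\cite{BHT12} and of Wahlstr\"om~\cite{Wah13}, which find a cycle through $k$ given elements of a graph in randomized time $2^k n^{O(1)}$. They were extended in~\cite{FGKSS23,EKW24}; see also the algebraic algorithm for two shortest disjoint paths in~\cite{BH19}. We use the square-zero algebra introduced to parameterized algorithms by Koutis~\cite{Kou08} and Williams~\cite{Wil09}, and the sieving technique of~\cite{BHKK17,EKW24}. The new ingredient is Proposition~\ref{prop:identity}, which expresses a generating function for the basic solutions of a linear system over $\F_2$ through one determinant. Its first-order part is the analogue of Jacobi's formula for a least-squares solution as an average of basic solutions; see~\cite{BT90}.

Section~\ref{sec:rp} fixes the notation and describes the follower's behavior in a matroid. Section~\ref{sec:binary} contains the identity, the algorithms, and the hardness results. Section~\ref{sec:conclusion} gives an overview and lists open questions. The hardness proof for counting is in the appendix.

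\section{Response Problems}
\label{sec:rp}

We use the model of~\cite{BDLMM26} in its optimistic form, and refer to~\cite{Oxl11} for matroid terminology. The underlying problem is the following.

\problembox{Binary Matroid Basis: Bin}
{A matrix over $\F_2$ whose columns are indexed by a set $I$ of $n$ items, and weights $c\colon I\to\Q$.}
{Find a basis $B$ of the column matroid $M$ that maximizes $c(B)$.}

\noindent
We assume that the matrix has full row rank. The same problem for rational matrices is denoted by \textsc{Rat}. The spanning tree problem is a special case of both.

\paragraph{Actions and responses}
Let $I$ be partitioned into the leader's items $I_\ell$ and the follower's items~$I_f$, and let $d\colon I_f\to\Q$ be the follower's weights. An \emph{action} is a set $X\subseteq I_\ell$. A \emph{response} to $X$ is a set $Y\subseteq I_f$ such that $X\cup Y$ is a basis. It is \emph{optimal} if it maximizes $d(Y)$ among all responses to~$X$. The partitioned-items problem \bil{Bin} is to maximize $c(X\cup Y)$ over all actions $X$ and optimal responses $Y$ to $X$.

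Now let $I_f$ be split into mandatory items $I_1$, forbidden items $I_0$, and neutral items $I_*$. We call an action \emph{successful} if it has an optimal response $Y$ with $I_1\subseteq Y$ and $Y\cap I_0=\emptyset$.

\problembox{Response Problem: RP(Bin)}
{An instance of \textsc{Bin}, a partition of $I$ into $I_\ell$, $I_0$, $I_1$, $I_*$, and follower's weights $d$.}
{Decide whether a successful action exists.}

\noindent
An instance is \emph{complete} if $I_*=\emptyset$. The \emph{optimization version} asks for a successful action $X$ that maximizes $c(X)$.

\paragraph{Conflicts}
A \emph{conflict} of a complete instance is a pair $(e,f)\in I_1\times I_0$ with $d(f)>d(e)$. The conflicts are the edges of the bipartite \emph{conflict graph}, from which we omit isolated vertices. The next two lemmas hold for every matroid.

\begin{lemma}\label{lem:exchange}
In a complete instance, an action $X$ is successful if and only if $B\coloneqq X\cup I_1$ is a basis and $B-e+f$ is not a basis for any conflict $(e,f)$.
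\end{lemma}

\begin{proof}
The set $I_1$ is a response to $X$ exactly if $B$ is a basis. In that case, the responses to $X$ are the bases of the restriction of $M/X$ to $I_f$. A basis of a matroid has maximum weight if and only if no exchange of a single item increases its weight.
\end{proof}

For a represented matroid, $B-e+f$ fails to be a basis exactly if $e$ has coefficient zero when $f$ is expanded in the basis $B$.

\begin{lemma}\label{lem:dual}
Given a complete instance, replace $M$ by its dual, replace $d$ by $-d$, and swap $I_0$ and~$I_1$. Then the same pairs of items are in conflict, and $X$ is successful in the old instance if and only if $I_\ell\setminus X$ is successful in the new one.
\end{lemma}

\begin{proof}
The first claim is immediate. The complement of $B=X\cup I_1$ is $B'=(I_\ell\setminus X)\cup I_0$, and the complement of $B-e+f$ is $B'-f+e$. Now apply Lemma~\ref{lem:exchange}.
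\end{proof}

\begin{example}\label{ex:dcs}
Let $G$ be a connected graph with disjoint non-empty vertex sets $V_1$ and $V_2$. Give all edges of $G$ to the leader. Add one mandatory edge between $V_1$ and $V_2$ with follower's weight~$1$. Add a tree of forbidden edges on $V_1$ and another on $V_2$, all with follower's weight~$2$. By Lemma~\ref{lem:exchange}, the successful actions are the spanning forests of $G$ with two components, one containing $V_1$ and the other containing $V_2$. Since $G$ is connected, such a forest exists if and only if $G$ has two vertex-disjoint connected subgraphs containing $V_1$ and $V_2$, respectively. Here $|I_0|=|V_1|+|V_2|-2$. \qed
\end{example}

\section{Binary Matroid Response Problems}
\label{sec:binary}

With one mandatory item, the leader's task turns out to be the following. She must choose a nonsingular square subsystem of a linear system whose solution satisfies $k$ further equations. We first show how to sum over all such subsystems, and then apply this to response problems.

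\subsection{Basic Solutions of Linear Systems}
\label{sec:identity}

Consider a system of equations
\[
a_e\cdot x=u_e\qquad(e\in E)
\]
with $a_e\in\F_2^r$ and $u_e\in\F_2$. It need not be solvable. Let $\bases$ be the family of $r$-element sets $B\subseteq E$ for which the vectors $a_e$, $e\in B$, form a basis of $\F_2^r$. For $B\in\bases$, the equations indexed by $B$ have a unique solution $x^B\in\F_2^r$, the \emph{basic solution} of $B$.

In addition, we are given \emph{test equations} $v_i\cdot x=\beta_i$ over $\F_2$ for $i\in[m]\coloneqq\{1,\dots,m\}$. Let $T(B)\subseteq[m]$ index those satisfied by $x^B$. For a field $K$ of characteristic two, weights $w\in K^E$, and a matrix $Z\in K^{m\times k}$, define
\begin{equation}\label{eq:Q}
Q(w,Z)\coloneqq\sum_{B\in\bases}w_B\sum_{\substack{J\subseteq T(B)\\|J|=k}}\det Z_J ,
\end{equation}
where $w_B\coloneqq\prod_{e\in B}w_e$ and $Z_J$ consists of the rows indexed by $J$. If $m=k$ and $Z$ is the identity matrix, then $Q$ is the sum of $w_B$ over all $B$ whose basic solution passes every test.

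\begin{theorem}\label{thm:eval}
If $|K|>2r$, then $Q(w,Z)$ can be computed deterministically with $2^k(|E|+r+m+k)^{O(1)}$ operations in $K$, storing polynomially many elements of $K$.
\end{theorem}

The proof takes place in the commutative ring
\[
R\coloneqq K[\eps_1,\dots,\eps_k]/(\eps_1^2,\dots,\eps_k^2).
\]
Let $\mm$ be the ideal generated by $\eps_1,\dots,\eps_k$, so that $\mm^{k+1}=0$. Squaring is additive in characteristic two, so every element of $\mm$ has square zero. Consequently,
\begin{equation}\label{eq:square}
\gamma^2=1\qquad\text{for all }\gamma\in 1+\mm ,
\end{equation}
and such elements can be raised to exponents in $\F_2$ with the usual rules. We also use that permanents and determinants agree in characteristic two.

The first lemma holds simultaneously for all subsystems, which will be essential. Its proof is a characteristic-two form of the translation invariance of the Berezin integral~\cite{Ber66}.

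\begin{lemma}\label{lem:shift}
Let $\theta=(\theta_1,\dots,\theta_r)$ have entries in $\mm$, and put $\gamma_e\coloneqq1+w_e\,(a_e\cdot\theta)$ for $e\in E$. Then every $S\subseteq E$ satisfies
\[
\sum_{B\in\bases,\;B\subseteq S}w_B\prod_{e\in S\setminus B}\gamma_e=\sum_{B\in\bases,\;B\subseteq S}w_B .
\]
\end{lemma}

\begin{proof}
Work in $R[\psi_1,\dots,\psi_r]/(\psi_1^2,\dots,\psi_r^2)$, and call the coefficient of $\psi_1\cdots\psi_r$ the top coefficient. For $B\subseteq E$, the top coefficient of $\prod_{e\in B}(a_e\cdot\psi)$ vanishes unless $|B|=r$. If $|B|=r$, it is the permanent of the vectors $a_e$, $e\in B$. Hence it is $1$ for $B\in\bases$ and $0$ otherwise. The right-hand side of the claim is therefore the top coefficient of
\[
P\coloneqq\prod_{e\in S}\bigl(1+w_e\,(a_e\cdot\psi)\bigr).
\]
Since $(\psi_j+\theta_j)^2=0$, the substitution $\psi_j\mapsto\psi_j+\theta_j$ defines an $R$-algebra endomorphism. It maps each square-free monomial in $\psi$ to itself plus monomials of lower degree, so it preserves top coefficients. The image of $P$ is $\prod_{e\in S}(\gamma_e+w_e\,(a_e\cdot\psi))$, whose top coefficient is the left-hand side.
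\end{proof}

Next, we use the freedom in the choice of $\theta$. Put
\[
L\coloneqq\sum_{e\in E}w_e\,a_ea_e^{\top}\in K^{r\times r}.
\]
By the Cauchy--Binet formula, $\det L=\sum_{B\in\bases}w_B$.

\begin{lemma}\label{lem:solve}
Let $L$ be nonsingular and $h_1,\dots,h_r\in1+\mm$. Then there is a vector $\theta$ with entries in~$\mm$ such that
\begin{equation}\label{eq:system}
\Phi_j(\theta)\coloneqq\prod_{e\in E\colon a_{ej}=1}\bigl(1+w_e\,(a_e\cdot\theta)\bigr)=h_j\qquad\text{for all }j\in[r].
\end{equation}
It is obtained from $\theta=0$ by $k$ applications of the update $\theta\leftarrow\theta+L^{-1}(h-\Phi(\theta))$.
\end{lemma}

\begin{proof}
We have $\Phi_j(\theta)=1+(L\theta)_j+N_j(\theta)$, where $N_j$ is a polynomial whose monomials all have degree at least two. We claim that after $s$ updates, $\theta$ has entries in $\mm$ and $h-\Phi(\theta)$ has entries in $\mm^{s+1}$. This is clear for $s=0$. If it holds after $s$ updates, then $\delta\coloneqq L^{-1}(h-\Phi(\theta))$ has entries in $\mm^{s+1}$, and
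\[
h-\Phi(\theta+\delta)=N(\theta)-N(\theta+\delta).
\]
After expansion, each term on the right contains an entry of $\delta$ and at least one more factor from~$\mm$. It thus lies in $\mm^{s+2}$. The claim for $s=k$ proves the lemma.
\end{proof}

Together, the two lemmas yield the central identity.

\begin{proposition}\label{prop:identity}
Let $h_1,\dots,h_r\in1+\mm$, let $\theta$ be a solution of~\eqref{eq:system} with entries in $\mm$, and put $\gamma_e\coloneqq1+w_e\,(a_e\cdot\theta)$. Then
\begin{equation}\label{eq:identity}
\sum_{B\in\bases}w_B\prod_{j=1}^r h_j^{\,x^B_j}
=\Bigl(\prod_{e\in E\colon u_e=0}\gamma_e\Bigr)\,
\det\Bigl(\sum_{e\in E}w_e\gamma_e\,a_ea_e^{\top}\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
We evaluate $D\coloneqq\sum_{B\in\bases}w_B\prod_{e\in E\setminus B}\gamma_e$ in two ways. By~\eqref{eq:square} and the Cauchy--Binet formula,
\begin{equation}\label{eq:first}
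D=\Bigl(\prod_{e\in E}\gamma_e\Bigr)\sum_{B\in\bases}\prod_{e\in B}w_e\gamma_e
=\Bigl(\prod_{e\in E}\gamma_e\Bigr)\det\Bigl(\sum_{e\in E}w_e\gamma_e\,a_ea_e^{\top}\Bigr).
\end{equation}
For $x\in\F_2^r$, let $S_x\coloneqq\{e\in E\mid a_e\cdot x=u_e\}$. A set $B\in\bases$ has $x^B=x$ if and only if $B\subseteq S_x$. Grouping the terms of $D$ by their basic solution and applying Lemma~\ref{lem:shift} to each $S_x$ gives
\[
D=\sum_{x\in\F_2^r}\Bigl(\prod_{e\notin S_x}\gamma_e\Bigr)\sum_{B\in\bases,\;B\subseteq S_x}w_B\prod_{e\in S_x\setminus B}\gamma_e
=\sum_{x\in\F_2^r}\Bigl(\prod_{e\notin S_x}\gamma_e\Bigr)\sum_{B\in\bases,\;x^B=x}w_B .
\]
Over $\F_2$, the indicator of $e\notin S_x$ is the affine function $a_e\cdot x+u_e$. Hence~\eqref{eq:square} and~\eqref{eq:system} imply
\[
\prod_{e\notin S_x}\gamma_e=\prod_{e\in E}\gamma_e^{\,a_e\cdot x+u_e}
=\Bigl(\prod_{e\colon u_e=1}\gamma_e\Bigr)\prod_{j=1}^r h_j^{\,x_j}.
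\]
So $D$ equals $\prod_{e\colon u_e=1}\gamma_e$ times the left-hand side of~\eqref{eq:identity}. Comparing with~\eqref{eq:first} and cancelling this unit proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
If $\bases=\emptyset$, then $Q=0$. Otherwise, assume first that $L$ is nonsingular. For $i\in[m]$ and $j\in[r]$, put
\[
\eta_i\coloneqq\sum_{l=1}^k Z_{il}\,\eps_l,\qquad h_j\coloneqq\prod_{i=1}^m(1+\eta_i)^{v_{ij}}.
\]
The coefficient of $\eps_1\cdots\eps_k$ in $\prod_{i\in J}\eta_i$ is $\det Z_J$ if $|J|=k$, and zero otherwise. The indicator of $i\in T(B)$ is $1+\beta_i+v_i\cdot x^B$. Thus $Q(w,Z)$ is the coefficient of $\eps_1\cdots\eps_k$ in
\[
F\coloneqq\sum_{B\in\bases}w_B\prod_{i\in T(B)}(1+\eta_i)
=\Bigl(\prod_{i=1}^m(1+\eta_i)^{1+\beta_i}\Bigr)\sum_{B\in\bases}w_B\prod_{j=1}^r h_j^{\,x^B_j}.
\]
Compute $L^{-1}$ over $K$. Lemma~\ref{lem:solve}, Proposition~\ref{prop:identity}, and a division-free determinant algorithm~\cite{Berk84} then give a polynomially long sequence of additions and multiplications that produces $F$ from $\eps_1,\dots,\eps_k$ and constants in $K$.

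Executed in the polynomial ring $K[\eps_1,\dots,\eps_k]$, this sequence would produce a polynomial $\widetilde F$ whose image in $R$ is $F$. In particular, $\widetilde F$ has the same coefficient at $\eps_1\cdots\eps_k$. We extract it by sieving. For each $U\subseteq[k]$, execute the sequence in $K[t]/(t^{k+1})$, with $\eps_l=t$ for $l\in U$ and $\eps_l=0$ otherwise. Add up the coefficients of $t^k$ in the $2^k$ results. A monomial of $\widetilde F$ of degree $k$ involving $s$ distinct variables is counted $2^{k-s}$ times, so only $\eps_1\cdots\eps_k$ survives. This meets the stated bounds on time and space.

If $L$ is singular, fix $B_0\in\bases$ and replace $w_e$ by $w_e+\lambda$ for all $e\in B_0$. Then $\det L$ becomes a monic polynomial of degree $r$ in $\lambda$, and $Q$ becomes a polynomial of degree at most $r$. Among any $2r+1$ values of $\lambda$, at least $r+1$ make $L$ nonsingular. We evaluate $Q$ at these values and interpolate to $\lambda=0$.
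\end{proof}

\subsection{Complete Response Setting}
\label{sec:complete}

Our randomized algorithms verify the feasibility of any solution they return. If a solution exists, they return one, and in optimization problems an optimal one, with probability at least $1/2$. Repetition makes the failure probability exponentially small.

\begin{theorem}\label{thm:main}
Consider complete instances of \rp{Bin} with $k$ conflicts, all of which share an item.
\begin{enumerate}
\item[(a)] A randomized algorithm finds a successful action, if one exists, in time $2^k n^{O(1)}$ and polynomial space.
\item[(b)] If $c$ takes integer values of absolute value at most $W$, a randomized algorithm solves the optimization version in time $2^k(n+W)^{O(1)}$.
\item[(c)] The parity of the number of successful actions can be computed deterministically in time $2^k n^{O(1)}$.
\end{enumerate}
In particular, this applies with $k\le|I_0|$ if $|I_1|=1$, and with $k\le|I_1|$ if $|I_0|=1$.
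\end{theorem}

\begin{proof}
A representation of the dual matroid can be computed in polynomial time. By Lemma~\ref{lem:dual}, with $c$ replaced by $-c$, we may therefore assume that the shared item is a mandatory item~$g$. If $k=0$, let $g$ be a new mandatory coloop with sufficiently large follower's weight; this does not change the successful actions.

If $I_1$ is dependent, no action is successful. Otherwise, let $r$ be the rank of $M$ minus $|I_1|$. Use row operations to turn the columns of $I_1$ into the last $|I_1|$ unit vectors, with $g$ in position $r+1$. For every other item $e$, let $a_e\in\F_2^r$ consist of the first $r$ entries of its column, and let $u_e$ be entry $r+1$. Consider the system $a_e\cdot x=u_e$ with $e\in E\coloneqq I_\ell$.

The set $X\cup I_1$ is a basis of $M$ if and only if $X\in\bases$. In this case, consider the linear functional that maps a vector $y$ to $(y_1,\dots,y_r)\cdot x^X+y_{r+1}$. It vanishes on $X$ and on $I_1-g$, and it takes the value $1$ on $g$. It therefore gives the coefficient of $g$ with respect to the basis $X\cup I_1$. By Lemma~\ref{lem:exchange}, $X$ is successful if and only if $X\in\bases$ and
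\[
a_f\cdot x^X=u_f\qquad\text{for each of the $k$ conflicts }(g,f).
\]
Take these as the test equations, and let $Z$ be the identity matrix. Theorem~\ref{thm:eval} then evaluates
\[
Q(w)=\sum_{X\text{ successful}}w_X
\]
at any given point. Evaluation at $w=(1,\dots,1)$ proves~(c).

We next prove~(b). All successful actions have $r$ items, so we may add $W$ to every weight and assume $0\le c(e)\le2W$. Let $K$ be the smallest field of characteristic two with at least $4(n+1)^2(W+1)$ elements. Choose $z\in K^E$ uniformly at random and substitute $w_e=z_et^{c(e)}$. The result is a polynomial in $t$ of degree at most $2Wn$, which we obtain by interpolation. Its coefficient at $t^\tau$ is the sum of $z_X$ over the successful actions with $c(X)=\tau$. Distinct actions give distinct monomials in $z$. By the Schwartz--Zippel lemma~\cite{Sch80}, the degree in $t$ is thus the optimal value, except with probability at most $n/|K|$. If no action is successful, the polynomial is zero.

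To find an action, go through the leader's items one at a time. Repeat the computation with fresh random values, setting $z_e=0$ for the current item and for all items discarded so far. Discard the current item if the optimal value is unchanged. With probability at least $1-n(n+1)/|K|\ge1/2$, all computed values are correct. In that case, the remaining items contain an optimal successful action $X$. Every remaining item lies in $X$, since it would otherwise have been discarded. Finally, we check the result by Lemma~\ref{lem:exchange}. Part~(a) is the case $c=0$.
\end{proof}

A general matrix $Z$ in~\eqref{eq:Q} gives the announced result on circuits.

\begin{corollary}\label{cor:circuit}
Given a binary matrix with $n$ columns, a set $T$ of columns, and an integer $k\ge1$, a randomized algorithm finds a circuit of the column matroid with at least $k$ elements in $T$, if one exists, in time $2^k n^{O(1)}$ and polynomial space.
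\end{corollary}

\begin{proof}
We may assume $k\le|T|$. After passing to the dual matroid, we look for a cocircuit, that is, for the complement of a hyperplane. We try every non-loop $g\in T$ as one of its elements. Choose coordinates in which $g$ is the last unit vector, write the column of each element $e$ as $(a_e,u_e)$, and let $E$ consist of all elements other than $g$. The hyperplanes avoiding $g$ are exactly the closures of the sets $B\in\bases$. As in the previous proof, an element $i$ lies outside the closure of $B$ if and only if $a_i\cdot x^B=u_i+1$.

Use these equations, for $i\in T$, as tests, and regard the entries of $w$ and $Z$ as indeterminates. Different pairs $(B,J)$ contribute different monomials to~\eqref{eq:Q}. Hence $Q$ is a nonzero polynomial if and only if some cocircuit contains $g$ and at least $k$ elements of $T$. Its degree is at most $2n$. We test it at a random point by Theorem~\ref{thm:eval}, and recover $B$ by discarding elements as before.
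\end{proof}

For $|T|=k$, this finds a circuit through all of $T$. If $T$ is the whole ground set, it finds a circuit of length at least $k$. For cycles in graphs, both bounds were known~\cite{BHT12,FGKSS23}. The cographic case and Example~\ref{ex:dcs} give two further consequences. Both problems were known to be fixed-parameter tractable~\cite{RS95,Dua21}, but we are not aware of earlier single-exponential algorithms.

\begin{corollary}\label{cor:graphs}
In a connected graph with $n$ edges, each of the following can be found in randomized time $2^k n^{O(1)}$ if it exists:
\begin{enumerate}
\item[(a)] two vertex-disjoint connected subgraphs that contain given disjoint non-empty vertex sets $V_1$ and $V_2$, respectively, where $k=|V_1|+|V_2|$;
\item[(b)] an inclusion-wise minimal edge cut with at least $k$ edges.
\end{enumerate}
\end{corollary}

\subsection{Partial Response Setting}
\label{sec:partial}

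If the follower owns at most three items, every prescribed response is covered by Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:three}
If $|I_f|\le3$, then \rp{Bin} is solvable in randomized polynomial time. The same holds for \bil{Bin} if, in addition, $c$ takes polynomially bounded integer values.
\end{corollary}

\begin{proof}
For each $Y\subseteq I_f$, declare $Y$ mandatory and $I_f\setminus Y$ forbidden. One of these sets has at most one item. So Theorem~\ref{thm:main} finds an action, or a best action, to which $Y$ is an optimal response. It remains to compare the results for the admissible sets $Y$.
\end{proof}

An unbounded number of neutral items, however, destroys tractability.

\begin{theorem}\label{thm:neutral}
\rp{Bin} is \np-complete even when $|I_0|=|I_1|=1$.
\end{theorem}

\begin{proof}
An action together with an optimal response is a certificate. For hardness, take a CNF formula with $p$ variables and $q$ clauses. We work in $\F_2^{2p+q+1}$, with a unit vector for each literal $y_i$ or $\bar y_i$, a unit vector $b_j$ for each clause, and one more unit vector $g$. The items are as follows.
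\begin{itemize}
\item The leader owns every literal $y$, and the vector $b_j+y$ whenever $y$ occurs in clause $j$.
\item The only forbidden item is $f\coloneqq b_1+\dots+b_q$, with follower's weight $3$.
\item The neutral items are all $b_j$ and all $y_i+\bar y_i+g$, with follower's weight $2$.
\item The only mandatory item is $g$, with follower's weight $1$.
\end{itemize}

Given a satisfying assignment, let $X$ contain all true literals and, for each clause $j$, one item $b_j+y$ with $y$ true. Then $X$ is independent, has $p+q$ items, and spans $f$ and all $b_j$. The other $p+1$ follower's items complete $X$ to a basis. They form the only response, so $X$ is successful.

Conversely, let $Y$ be an optimal response to an action $X$, with $g\in Y$ and $f\notin Y$. Let $\lambda$ be the linear functional giving the coefficient of $g$ with respect to the basis $X\cup Y$. It vanishes on $X$. It also vanishes on every neutral item, as otherwise the follower could exchange $g$ for that item. Hence $\lambda(b_j)=0$ and $\lambda(y_i)+\lambda(\bar y_i)=1$ for all $j$ and $i$. We obtain an assignment by declaring a literal $y$ true if $\lambda(y)=0$. The follower prefers $f$ to every item of $Y$, so optimality of $Y$ implies that $X$ spans $f$. For each clause $j$, the set $X$ must therefore contain an item $b_j+y$. Then $\lambda(y)=0$, and the clause is satisfied.
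\end{proof}

\subsection{Lower Bounds}
\label{sec:lower}

We return to complete instances. First, Theorem~\ref{thm:main} does not extend to all linear matroids.

\begin{proposition}\label{prop:rational}
\rp{Rat} is \np-complete even when $|I_0|=|I_1|=1$ and $I_*=\emptyset$.
\end{proposition}

\begin{proof}
Membership in \np{} follows as above. Let $s\in\mathbb Z^r$ and a target $\sigma$ form an instance of \textsc{Subset Sum}, and let $b_1,\dots,b_r$ be the unit vectors of $\Q^r$. The leader owns $(b_i,0)$ and $(b_i,1)$ for all $i$. The mandatory item is $g=(0,1)$, the forbidden item is $f=(s,\sigma)$, and $d(f)>d(g)$. The set $X+g$ is a basis exactly if $X=\{(b_i,x_i)\mid i\in[r]\}$ for some $x\in\{0,1\}^r$. The coefficient of $g$ in $f$ is then $\sigma-s\cdot x$. By Lemma~\ref{lem:exchange}, $X$ is successful if and only if $s\cdot x=\sigma$.
\end{proof}

The next bounds hold already for spanning trees. The reductions adapt standard constructions for Steiner trees~\cite{Cyg16}, disjoint connected subgraphs~\cite{HPW09}, and bilevel spanning trees~\cite{BHH22}. The Set Cover Conjecture~\cite{Cyg16} implies that \textsc{Set Cover} with $k$ elements cannot be solved in time $(2-\delta)^k$ times a polynomial for any $\delta>0$. The Exponential Time Hypothesis excludes time $2^{o(q)}$ for \textsc{3-Sat} with $q$ clauses~\cite{IPZ01}. For lower bounds against randomized algorithms, both are assumed in their randomized form.

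\begin{proposition}\label{prop:lower}
Consider complete response problems for spanning trees, and let $k\coloneqq|I_0|$.
\begin{enumerate}
\item[(a)] Under the Set Cover Conjecture, the optimization version with $|I_1|=1$ and leader's weights in $\{-1,0\}$ cannot be solved in time $(2-\delta)^k n^{O(1)}$ for any $\delta>0$.
\item[(b)] Under the Exponential Time Hypothesis, the decision version with $|I_1|=1$ cannot be solved in time $2^{o(k)}n^{O(1)}$.
\item[(c)] The optimization version with $|I_1|=k$ and leader's weights in $\{-1,0\}$ is \wone-hard with respect to $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take the incidence graph of a set system that covers its $k$ elements. Add vertices $a$ and $b$, both adjacent to all set vertices. Edges at $b$ have leader's weight $0$, and all others have weight $-1$. Apply Example~\ref{ex:dcs}, with $V_1$ consisting of $a$ and all element vertices, and $V_2=\{b\}$. There are $k$ forbidden edges. In a successful action, the set vertices in the component of $a$ form a cover $C$, and the weight of the action is $-(k+|C|)$. Every cover arises in this way.

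(b) Given a 3-CNF formula with $q$ clauses, take the incidence graph of its literals and clauses. Join both literals of each variable to both literals of the next variable. Add a vertex $a$ adjacent to all literals, a vertex $b$ adjacent to the literals of the first variable, and a vertex $b'$ adjacent to those of the last. Let $V_1$ consist of $a$ and all clauses, and let $V_2=\{b,b'\}$.

A satisfying assignment yields two disjoint connected subgraphs: add the true literals to $V_1$ and the false ones to $V_2$. Conversely, given two such subgraphs, the second contains a literal of each variable. Declare one such literal per variable false. Each clause has a neighbor in the first subgraph, and this neighbor is a true literal. Example~\ref{ex:dcs} now gives an equivalent instance with $k=q+1$.

(c) Let $G$ be a graph with distinct terminals $s_1,t_1,\dots,s_k,t_k$. Give its edges to the leader with weight $-1$. Add a vertex $b$, joined to every non-terminal by a leader's edge of weight~$0$. Add mandatory edges $bs_i$ with follower's weight $1$ and forbidden edges $s_it_i$ with follower's weight $2$. By Lemma~\ref{lem:exchange}, the successful actions are the spanning forests of leader's edges with one component containing $b$ and one further component for each pair $\{s_i,t_i\}$. The optimal value is therefore minus the minimum total length of $k$ vertex-disjoint paths joining the pairs. This value tells whether the pairs can be joined by disjoint shortest paths, which is \wone-hard to decide~\cite{Loc21}.
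\end{proof}

Finally, the condition on conflicts in Theorem~\ref{thm:main}(c) is best possible unless $\mathsf P=\parp$.

\begin{theorem}\label{thm:parity}
Fix a graph $H$ that occurs as a conflict graph. For complete instances of \rp{Bin} with conflict graph $H$, deciding whether the number of successful actions is odd is possible in polynomial time if all edges of $H$ share a vertex. Otherwise, it is \parp-complete under polynomial-time Turing reductions.
\end{theorem}

The first part is Theorem~\ref{thm:main}(c). The second part is proved in the appendix.

\section{Conclusion}
\label{sec:conclusion}

Table~\ref{tab:overview} collects our results on response problems. For complete responses with one mandatory or one forbidden item, fixed-parameter tractability extends from spanning trees to all binary matroids, provided that randomization is allowed. The dependence on the parameter is only $2^k$. As for matchings~\cite{BDLMM26}, the leader's objective can be optimized as well, here for polynomially bounded integer weights.

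\begin{table}[htb]
\centering
\small
\begin{tabular}{llll}
\toprule
Matroid & Restriction & Result & \\
\midrule
\multicolumn{4}{l}{Complete response}\\[.5ex]
binary & $|I_1|=1$, $|I_0|=k$, or vice versa & $2^k n^{O(1)}$, also for optimization & Thm.~\ref{thm:main}\\
binary & $k$ conflicts sharing an item & $2^k n^{O(1)}$, also for optimization & Thm.~\ref{thm:main}\\
binary & any other fixed conflict graph & parity is \parp-complete & Thm.~\ref{thm:parity}\\
graphic & $|I_1|=|I_0|=k$ & optimization is \wone-hard & Prop.~\ref{prop:lower}\\
rational & $|I_1|=|I_0|=1$ & \np-complete & Prop.~\ref{prop:rational}\\
\midrule
\multicolumn{4}{l}{Partial response}\\[.5ex]
binary & $|I_f|\le3$ & polynomial time & Cor.~\ref{cor:three}\\
binary & $|I_1|=|I_0|=1$ & \np-complete & Thm.~\ref{thm:neutral}\\
\bottomrule
\end{tabular}
\caption{Response problems for matroid bases. The listed algorithms are randomized, and those for optimization require polynomially bounded integer weights for the leader.}
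\label{tab:overview}
\end{table}

The smallest case that we leave open has two mandatory and two forbidden items. By Theorem~\ref{thm:parity}, it cannot be solved in polynomial time by evaluating the generating polynomial of all successful actions in characteristic two, unless $\mathsf P=\parp$. This does not imply that the decision problem is hard. We also do not know whether Theorem~\ref{thm:main} can be derandomized, or extended to weights encoded in binary. Finally, Proposition~\ref{prop:identity} uses that the indicator of a violated equation is an affine function, which is special to $\F_2$. It would be interesting to find a single-exponential algorithm over any other finite field.

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:parity}, second part]
Membership in \parp{} follows from Lemma~\ref{lem:exchange}. Counting the Hamiltonian cycles of an undirected graph modulo two is \parp-complete~\cite{Val05}. Deleting one vertex and summing over the unordered pairs of its neighbors reduces this to counting Hamiltonian paths between two given vertices. Replacing edges by pairs of opposite arcs, we may thus start from the parity of the number of Hamiltonian $s$--$t$ paths in a digraph $G$, where $s\ne t$. We assume that $G$ has no loops and no isolated vertices.

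\paragraph{Construction}
Let $N$ contain two indices $a_v,b_v$ for every vertex $v$. For every arc $\alpha=(u,v)$, consider the three pairs
\begin{equation}\label{eq:pairs}
\{a_u,b_u\},\qquad\{b_u,a_v\},\qquad\{a_v,b_v\},
\end{equation}
and add to $N$ an index $z_{\alpha,\Gamma}$ for each of the seven non-empty sets $\Gamma$ of these pairs. We identify the indices with the unit vectors of $\F_2^N$. For each $z=z_{\alpha,\Gamma}$, the leader receives the vector $z$ and, for each $\{p,q\}\in\Gamma$, the seven nonzero vectors in the span of $z,p,q$. Repeated vectors are separate items. The leader's items span $\F_2^N$. Put
\[
J_1\coloneqq\{a_s,b_s\},\qquad J_2\coloneqq\{a_s,b_t\},\qquad J_3\coloneqq\{a_t,b_t\},
\]
and call a set $X$ of leader's items \emph{good} if adding any one of the pairs $J_1,J_2,J_3$ to $X$ gives a basis of~$\F_2^N$. We claim that the number of good sets has the same parity as the number of Hamiltonian $s$--$t$ paths.

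\paragraph{A generating function}
Work in the commutative $\F_2$-algebra with generators $\psi_j(i)$, for $i\in N$ and \emph{colors} $j\in\{1,2,3\}$, subject to $\psi_j(i)^2=0$. Extend each $\psi_j$ linearly to $\F_2^N$. The \emph{top coefficient} of an element is its coefficient at the product of all generators. Define
\[
\langle y,y',y''\rangle\coloneqq1+\psi_1(y)\,\psi_2(y')\,\psi_3(y'').
\]
As in the proof of Lemma~\ref{lem:shift}, the generators of each color detect bases. The parity of the number of good sets is therefore the top coefficient of
\begin{equation}\label{eq:gen}
\prod_{y\in I_\ell}\langle y,y,y\rangle\;\cdot\;\prod_{j=1}^3\prod_{i\in J_j}\psi_j(i).
\end{equation}
Linear forms have square zero. Hence $\langle y,y',y''\rangle^2=1$, and $\langle\cdot,\cdot,\cdot\rangle$ turns a sum in any one argument into a product.

\paragraph{Eliminating the auxiliary indices}
Consider the product of $\langle y,y,y\rangle$ over the seven nonzero vectors spanned by $z,p,q$. For $i,i',i''\in\{z,p,q\}$, it contains the factor $\langle i,i',i''\rangle$ exactly $2^{3-|\{i,i',i''\}|}$ times. Only the six permutations of $(z,p,q)$ survive. The product thus equals
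\[
\prod_{j=1}^3\bigl(1+\psi_j(z)\,\omega_j(p,q)\bigr),
\qquad
\omega_j(p,q)\coloneqq\psi_{j'}(p)\psi_{j''}(q)+\psi_{j''}(p)\psi_{j'}(q),
\]
where $\{j,j',j''\}=\{1,2,3\}$. Write $\omega_j(\Gamma)$ for the sum of $\omega_j(p,q)$ over $\{p,q\}\in\Gamma$. The items created for $z=z_{\alpha,\Gamma}$ together contribute
\[
\bigl(1+\psi_1(z)\psi_2(z)\psi_3(z)\bigr)\prod_{j=1}^3\bigl(1+\psi_j(z)\,\omega_j(\Gamma)\bigr).
\]
The generators of $z$ occur nowhere else in~\eqref{eq:gen}. We may therefore replace this factor by its coefficient at $\psi_1(z)\psi_2(z)\psi_3(z)$, which is $1+\Omega(\Gamma)$ with $\Omega(\Gamma)\coloneqq\omega_1(\Gamma)\omega_2(\Gamma)\omega_3(\Gamma)$.

The arc $\alpha=(u,v)$ now contributes $P_\alpha\coloneqq\prod_\Gamma(1+\Omega(\Gamma))$. Each $\Omega(\Gamma)$ is homogeneous of degree six in the twelve generators of $a_u,b_u,a_v,b_v$. So $P_\alpha$ equals $1+\sum_\Gamma\Omega(\Gamma)$ plus a multiple of the product of all twelve generators.

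This multiple is zero. Indeed, its coefficient is the parity of the number of bases that the items created for $\alpha$ contain in the space of their eleven indices. By the Cauchy--Binet formula, this parity is the determinant of $\sum_y yy^\top$, summed over these items. Each group of seven vectors contributes the zero matrix, as every entry counts four or two vectors. Only the seven unit vectors $z_{\alpha,\Gamma}$ remain, so the matrix has rank seven and is singular.

Next, expand $\sum_\Gamma\Omega(\Gamma)$. A term that uses fewer than all three pairs in~\eqref{eq:pairs} occurs for an even number of sets $\Gamma$. What remains is the determinant of the $3\times3$ matrix with entries $\omega_j(p,q)$, indexed by the colors and the three pairs. Write $\psi(i)\coloneqq(\psi_1(i),\psi_2(i),\psi_3(i))$. Then the column for $\{p,q\}$ is the cross product $\psi(p)\times\psi(q)$. Over every commutative ring, vectors of length three satisfy
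\[
\det(y_1\times y_2,\;y_2\times y_3,\;y_3\times y_4)=\det(y_1,y_2,y_3)\,\det(y_2,y_3,y_4).
\]
With the notation $[i,i',i'']\coloneqq\det(\psi(i),\psi(i'),\psi(i''))$, we conclude that
\begin{equation}\label{eq:arc}
P_\alpha=1+[a_u,b_u,a_v]\,[b_u,a_v,b_v].
\end{equation}

\paragraph{Hamiltonian paths}
Expanding the product of all $P_\alpha$ amounts to choosing a set of arcs. By~\eqref{eq:arc}, a chosen arc entering $v$ contributes degree two in the generators of $a_v$ and degree one in those of $b_v$. For a chosen arc leaving $v$, these degrees are one and two. The second product in~\eqref{eq:gen} has the degrees of one extra arc entering $s$ and one extra arc leaving $t$.

Only terms with degree three at every index affect the top coefficient. If $v$ has in-degree $\delta^-$ and out-degree $\delta^+$, counting the extra arcs, this means $2\delta^-+\delta^+=\delta^-+2\delta^+=3$, so $\delta^-=\delta^+=1$. The chosen arcs thus form an $s$--$t$ path and a collection of cycles, which together partition the vertex set.

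The contribution of such a set of arcs is the parity of its number of \emph{colorings}. In a coloring, each bracket assigns three distinct colors to its three indices, the indices in $J_j$ receive color $j$ in addition, and every index receives each color exactly once. If there is a cycle, the six permutations of the colors act freely on the colorings of its brackets, and the contribution is zero.

Otherwise, the path is Hamiltonian. List the indices along it as $i_0=a_s$, $i_1=b_s$, \dots, $i_{l-1}=a_t$, $i_l=b_t$. The brackets are $[i_\nu,i_{\nu+1},i_{\nu+2}]$ for $0\le\nu\le l-2$. Initially, $i_0$ has colors $1,2$ and $i_1$ has color~$1$. The first bracket is therefore forced to assign the colors $3,2,1$, in this order. Then $i_1$ has colors $1,2$ and $i_2$ has color $1$, and by induction the same assignment is forced for every bracket. At the end, $a_t$ still needs color $3$ and $b_t$ needs colors $2,3$. These are exactly the colors supplied by $J_2$ and $J_3$. So there is exactly one coloring, and the claim follows.

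\paragraph{The response instances}
The graph $H$ is bipartite and its edges do not all share a vertex, so it has two disjoint edges $(e_1,f_1)$ and $(e_2,f_2)$. Fix follower's weights that realize $H$. For $\mu_1,\mu_2\in\F_2$, represent these four items by
\[
e_1=b_t,\qquad e_2=a_s,\qquad f_1=b_s+e_1+\mu_1e_2,\qquad f_2=a_t+e_2+\mu_2e_1 .
\]
All other forbidden items are zero vectors, and all other mandatory items are unit vectors in new coordinates. Conflicts involving these other items impose no condition in Lemma~\ref{lem:exchange}. We let $\mu_1$ take both values if $(e_2,f_1)$ is a conflict, and fix $\mu_1=0$ otherwise. Likewise, $\mu_2$ takes both values if $(e_1,f_2)$ is a conflict, and is $0$ otherwise. This gives at most four instances.

Suppose that $X+e_1+e_2$ is a basis of $\F_2^N$, which is necessary for $X$ to be good or successful. Let $\lambda_1$ and $\lambda_2$ be the coefficient functionals of $e_1$ and $e_2$. The conflicts $(e_1,f_1)$ and $(e_2,f_2)$ require $\lambda_1(b_s)=1$ and $\lambda_2(a_t)=1$, which says precisely that $X$ is good. The conflicts $(e_2,f_1)$ and $(e_1,f_2)$, if present, require $\mu_1=\lambda_2(b_s)$ and $\mu_2=\lambda_1(a_t)$. Hence every good set is successful in exactly one of the instances, and no other set is successful in any of them. The sum of the parities of the instances is thus the parity of the number of Hamiltonian $s$--$t$ paths.
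\end{proof}

\end{document}
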